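# Exact conditions for posterior propriety and posterior moments in dynamic item response models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic item response (DIR) models follow the abilities of examinees through a sequence of tests. In their original form they place improper priors on the growth rates and on three kinds of variance components, and Wang, Berger and Burdick (2013) gave a sufficient condition for the posterior to be proper. We replace it by a condition that is necessary and sufficient. The criterion is explicit. It covers every testing design, every pattern of answers and any number of examinees, all independent priors with power tails, and a class of links that includes the logit and the probit. The same argument determines which posterior moments of the parameters and abilities are finite. Examples show that propriety can depend on the order of the test days, and that one additional test can destroy it.

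## 1. Introduction

### 1.1. Background

An item response model expresses the probability of a correct answer as $F(\theta-d)$, where $\theta$ is an ability, $d$ is a difficulty and $F$ is a distribution function. For examinees who are tested repeatedly, Wang, Berger and Burdick (2013), henceforth WBB, let $\theta$ evolve through a state space equation and added random effects for days and for tests. Their priors are flat on the growth rates and on all unknown standard deviations. The existence of the posterior then requires proof, since a Gibbs sampler can appear to behave well when its target is improper [Hobert and Casella (1996)].

Call a test *mixed* if it has both a correct and an incorrect answer. Theorem 1 of WBB states that, for the logistic link, the posterior is proper if there are at least two examinees and each has two days with at least two mixed tests apiece. This is the closest earlier result. We know of no later weakening of its hypothesis and of no converse.

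More is known for generalized linear mixed models. Natarajan and McCulloch (1995) related propriety to polyhedral cones for binary data with one variance component. Conditions for more general models were given by Chen, Shao and Xu (2002), Michalak and Morris (2016), Wang and Roy (2018) and Rao and Roy (2023). These results do not settle the DIR model, in which the covariance of the abilities is a polynomial in a growth rate that itself has an improper prior. Moreover, ability and the daily effect enter the likelihood only through their sum, so the full rank assumption that Rao and Roy make for power priors fails.

Our proof uses three familiar ideas. The first is the description of binary data by a cone, as in Natarajan and McCulloch (1995). The second is to separate mixed from extreme groups of responses and bound the integrated likelihood on both sides, as Tak and Morris (2017) did for the beta-binomial model. The third is power counting, which tests the convergence of an integral along monomial curves [Weinberg (1960)]. The main new step is a sharp estimate of the DIR likelihood that is uniform in all four of its unbounded parameters.

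### 1.2. Motivating questions

Three questions arise when the model is applied to school records.

- Which records give a proper posterior? A student who never has two mixed tests on one day lies outside the theorem of WBB.
- When can a student be analyzed alone, either retrospectively or on-line?
- When do posterior means and variances exist, and how does the answer change with the prior?

Each has an exact answer in terms of a few counts.

### 1.3. Preview

Section 2 recalls the model and Section 3 states the results. Section 4 gives examples, Section 5 treats retrospective and on-line estimation, and Section 6 concludes. Appendix A contains four lemmas on the likelihood, and Appendix B deduces the theorems from them.

## 2. The DIR model

### 2.1. The observation equation

Individual $i=1,\dots,n$ is tested on days $t=1,\dots,T_i$ and takes $S_{i,t}\ge1$ tests on day $t$, each with at least one item. Given the latent variables, the answers are independent, and item $l$ of test $j$ is answered correctly with probability

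$$F(\theta_{i,t}-a_{i,t,j}+\varphi_{i,t}+\eta_{i,t,j}+\varepsilon_{i,t,j,l}).\tag{2.1}$$

The difficulties $a_{i,t,j}$ are known, and $\varepsilon_{i,t,j,l}\sim\mathcal N(0,\sigma^2)$ with $\sigma\ge0$ known. The daily effect is $\varphi_{i,t}\sim\mathcal N(0,\delta_i^{-1})$. The vector of test effects of a day has the law $\mathcal N(0,\tau_i^{-1}\mathbf I)$ conditioned to have sum zero.

WBB take $F$ to be logistic. We allow any distribution function that has finite moments of all orders and satisfies $0<F<1$ everywhere.

### 2.2. The system equation

The abilities satisfy $\theta_{i,0}\sim\mathcal N(\mu_i,V_i)$ and

$$\theta_{i,t}=\theta_{i,t-1}+c_i(1-\rho\theta_{i,t-1})\Delta^+_{i,t}+w_{i,t},\qquad w_{i,t}\sim\mathcal N(0,\phi^{-1}\Delta_{i,t}).\tag{2.2}$$

Here $\mu_i$ is known, and $V_i$, $\rho$, the time lapses $\Delta_{i,t}$ and their truncations $\Delta_{i,t}^+$ are known and positive. Given the parameters, the initial abilities, innovations, daily effects, vectors of test effects and item deviations are all independent.

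The unknown parameters are the growth rates $c_i>0$ and the standard deviations

$$u_i=\delta_i^{-1/2},\qquad v_i=\tau_i^{-1/2},\qquad s=\phi^{-1/2}.$$

Only $s$ is shared between individuals.

## 3. Existence of the posterior in DIR models

### 3.1. Prior distributions

A possibly improper density $\pi$ on $(0,\infty)$ has *index* $\alpha\in\mathbb R$ if it is integrable on bounded sets and $\pi(x)/x^{\alpha-1}$ stays between two positive constants for large $x$. We give $c_i,u_i,v_i,s$ independent priors with respective indices

$$\alpha_i,\quad\beta_i,\quad\gamma_i,\quad\omega .$$

The priors of WBB are flat in these coordinates, so all their indices equal 1. A gamma prior with shape $a$ on a precision has index $-2a$, and the half-Cauchy prior of Gelman (2006) has index $-1$.

### 3.2. Summaries of the data

Fix an individual and drop the subscript $i$. A test that is not mixed has *type* $+1$ if all its answers are correct and *type* $-1$ if all are incorrect. A day is *mixed* if it contains both a correct and an incorrect answer, possibly in different tests.

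Let $d_t$ be the indicator that day $t$ is mixed, and let $m_t$ be the number of its mixed tests. Put

$$e_t=\begin{cases}0,&\text{if tests of both types }+1\text{ and }-1\text{ occur on day }t,\\ S_t-m_t-1,&\text{otherwise.}\end{cases}$$

Thus $e_t\ge0$ unless all tests of the day are mixed, in which case $e_t=-1$. Define

$$D=\sum_t d_t,\qquad M=\sum_t m_t,\qquad W(y)=M+\sum_{t\le y}e_t\quad(y\ge0),\qquad W=W(T),$$

where all sums are restricted to $1\le t\le T$.

When $c$ is large, the trajectories of (2.2) tend to alternate in sign. We therefore record how far the data agree with an alternating sequence. For $\nu=\pm1$,

- $k_\nu$ is the last day $t$ on which no test has type $\nu(-1)^t$;
- $\ell_\nu$ is the last day $t$ on which not every test has type $\nu(-1)^t$.

Each is zero if there is no such day. Clearly $k_\nu\le\ell_\nu$ and $D\le\ell_\nu$. Let

$$\mathcal I_\nu=\{(a,b)\in\mathbb Z^2:\ k_\nu\le a\le b\le T,\ b\ge\ell_\nu\}.$$

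With $\psi(a,B)=a\min\{1,B\}$ and $\beta^+=\max\{\beta,0\}$, set

$$A=\min\{D,M-\gamma\}-\beta^+,\tag{3.1}$$

$$\kappa=\min_{\nu=\pm1}\min\Big\{\psi(\ell_\nu,D-\beta),\ \min_{(a,b)\in\mathcal I_\nu}\Big[\psi(a,M-\beta-\gamma)+\sum_{t=a}^{b-1}\big(W(t)-\gamma\big)\Big]\Big\}.\tag{3.2}$$

### 3.3. Posterior propriety

**Theorem 1.** *The posterior of the DIR model is proper if and only if*

$$\beta_i<D_i,\qquad\gamma_i<W_i,\qquad\beta_i+\gamma_i<M_i,\qquad\alpha_i<\kappa_i\qquad(i=1,\dots,n)\tag{3.3}$$

*and*

$$\omega<\sum_{i=1}^n\min\{A_i,\ \kappa_i-\alpha_i\}.\tag{3.4}$$

*If $\phi$ is known, the posterior is proper if and only if (3.3) holds.*

The inequalities in (3.3) control, in turn, large $u_i$, large $v_i$, both together, and large $c_i$. Condition (3.4) controls large $s$.

For flat priors, the criterion involves only integers. Let

$$\kappa^\circ=\min_{\nu=\pm1}\ \min_{(a,b)\in\mathcal I_\nu}\Big[a+\sum_{t=a}^{b-1}\big(W(t)-1\big)\Big].$$

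**Corollary 2.** *Use the priors of WBB. If $n\ge2$, or if $\phi$ is known, the posterior is proper if and only if every individual satisfies*

$$D\ge2,\qquad M\ge3,\qquad W\ge2,\qquad\kappa^\circ\ge2.\tag{3.5}$$

*If $n=1$ and $\phi$ is unknown, it is proper if and only if $D\ge3$, $M\ge4$, $W\ge2$ and $\kappa^\circ\ge3$.*

*Proof.* The first three inequalities of (3.3) become $D\ge2$, $W\ge2$ and $M\ge3$. They imply $\psi(a,D-1)=\psi(a,M-2)=a$. Since $(\ell_\nu,\ell_\nu)\in\mathcal I_\nu$, we obtain $\kappa=\kappa^\circ$. Condition (3.4) reads $\sum_i\min\{D_i-1,M_i-2,\kappa_i^\circ-1\}\ge2$, and under (3.5) each summand is at least 1. ∎

The criterion often simplifies further. Suppose $M$ exceeds the number of days with $m_t=S_t$ by at least two. Then $W(t)\ge2$ for all $t$, so $\kappa^\circ=\min_\nu\ell_\nu\ge D$, and (3.5) asks only for two mixed days and three mixed tests. Every record allowed by the theorem of WBB is of this kind and has $D\ge2$ and $M\ge4$. That theorem is therefore a special case of Corollary 2.

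### 3.4. Posterior moments

Multiplying a prior density by $x^p$, with $p\geq0$, raises its index by $p$. Hence Theorem 1 already decides the finiteness of every joint posterior moment of nonnegative orders of the $c_i,u_i,v_i$ and $s$. The abilities require a separate statement.

**Theorem 3.** *Suppose the posterior is proper. Fix $p>0$, an individual $i$ with $\beta_i\ge0$, and a day $t_0\in\{1,\dots,T_i\}$. Then $|\theta_{i,t_0}|^p$ has finite posterior expectation if and only if (3.3) and (3.4) remain true when, for that individual, $A$ is replaced by $A-p$ and $\psi$ in (3.2) is replaced by*

$$\psi_p(a,B)=\min\{a-p(t_0-a)^+,\ aB-pt_0\}.$$

*If $\phi$ is known, (3.4) is omitted.*

Below, $\kappa^{(p)}$ denotes (3.2) computed with $\psi_p$. Note that $\psi_0=\psi$.

## 4. Examples

Table 1 applies (3.5) to several records. Parentheses enclose the tests of one day, $*$ is a mixed test, and $+$ and $-$ are tests of types $+1$ and $-1$.

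**Table 1.** *Records of one individual under the priors of WBB*

| No. | Record | $D$ | $M$ | $W$ | $\kappa^\circ$ | (3.5) holds |
|---|---|---|---|---|---|---|
| 1 | (∗∗)(∗∗) | 2 | 4 | 2 | 2 | yes |
| 2 | (∗)(∗∗+) | 2 | 3 | 2 | 2 | yes |
| 3 | (∗∗∗)(+)(+) | 1 | 3 | 2 | 2 | no |
| 4 | (∗+)(∗+) | 2 | 2 | 2 | 2 | no |
| 5 | (∗)(∗)(∗)(+++) | 3 | 3 | 2 | 2 | yes |
| 6 | (∗)(∗)(∗)(+++−) | 4 | 3 | 0 | 2 | no |
| 7 | (∗)(∗)(∗)(+++)(+−) | 4 | 3 | 2 | 3 | yes |
| 8 | (∗)(∗)(∗)(+−)(+++) | 4 | 3 | 2 | 1 | no |

Only record 1 meets the hypothesis of WBB. Records 3, 4, 6 and 8 show that none of the four inequalities follows from the others.

Record 6 is record 5 with one more test. Because test effects sum to zero, three perfect scores on one day are evidence against a large $v$. A fourth test with no correct answer removes that evidence.

Records 7 and 8 differ only in the order of the last two days. In record 8, for large $c$, the first three days have probability of order $c^{-3}$ and leave $|\theta_5|$ of order $c^2$. The last two days then have probability bounded away from zero when $v$ is of order $c^2$. Integrating over $v$ leaves the divergent integral $\int^\infty c^{-1}\,dc$.

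## 5. Consequences for the estimation of ability growth

This section uses the priors of WBB.

### 5.1. Retrospective estimation

Let $A_i=\min\{D_i-1,M_i-2\}$, as in (3.1), and $J=\sum_i\min\{A_i,\kappa_i^\circ-1\}$.

**Corollary 4.** *Suppose that $n\ge2$, the posterior is proper, and all tests on the last day of individual $i$ are mixed. Each quantity below has a finite absolute posterior moment of order $p>0$ exactly when the stated inequality holds.*

| Quantity | Condition |
|---|---|
| $\phi^{-1/2}$ | $p<J-1$ |
| $c_i$ | $p<T_i-1$ |
| $\delta_i^{-1/2}$ | $p<A_i-1/T_i$ |
| $\tau_i^{-1/2}$ | $p<\min\{W_i-1,\ M_i-2-1/T_i\}$ |
| $\theta_{i,t}$, $1\le t\le T_i$ | $p<\min\{J-1,\ (T_iA_i-1)/t\}$ |

*Proof.* For individual $i$ we have $k_\nu=\ell_\nu=T$, so $\kappa=T\min\{1,D-\beta,M-\beta-\gamma\}$. Raising $\omega$ to $1+p$ gives the first row. Raising $\alpha$, $\beta$ or $\gamma$ to $1+p$ in (3.3) gives the next three. In those cases (3.4) follows from (3.3), because the other individuals contribute at least 1. For the last row, use Theorem 3 with $\kappa^{(p)}=\min\{T,TA-pt\}$, noting that $A\le T-1$. ∎

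For two students with record 1, none of these quantities has a posterior mean. This supports the use of posterior medians and quantiles, as in WBB, for short records.

### 5.2. On-line estimation

In the on-line analysis of WBB, $\phi$ is held fixed, so the posterior factors over individuals. By Corollary 2, a student's posterior first exists on the first day at which the record to date satisfies (3.5). This is never day one. The posterior remains proper as further days are appended, since their conditional likelihood is at most 1.

## 6. Conclusions and generalizations

For priors with power tails, propriety of the DIR posterior depends on the data only through the ordered record of mixed, perfect and zero-score tests. It does not depend on the difficulties, the time lapses, or the choice of link within the class of Section 2.1. The proofs use the link only through the bounds (A.1) below, so they also cover two-parameter models with known positive discriminations.

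Three-parameter models behave differently. Suppose $F$ is replaced by $g+(1-g)F$ for a fixed guessing probability $g\in(0,1)$. The probability of any set of answers is then bounded below whenever all the arguments in (2.1) are negative. For bounded $c_i,v_i,s$, that event has probability bounded below as $u_i\to\infty$. Hence a prior with $\beta_i\ge0$ gives an improper posterior for every data set.

## Appendix A: Bounds on the likelihood

We work with one individual, and fix $p\ge0$ and $t_0\in\{1,\dots,T\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that may depend on the data, the known quantities, the priors and $p$, but not on the unknown parameters. We write $\vee$ and $\wedge$ for maximum and minimum, and $\hat x=1\vee x$.

Following WBB, put $\lambda_t=\theta_t-1/\rho$ and $g_t=1-c\rho\Delta_t^+$, so that $\lambda_t=g_t\lambda_{t-1}+w_t$. Write $\varphi_t=u\xi_t$ and $\eta_t=v\zeta_t$. Here $\xi_t$ is standard normal, and $\zeta_t$ is the projection of a standard normal vector onto the hyperplane of sum zero.

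For $y\in\mathbb R^{S_t}$, let $f_t(y)$ be the probability of the answers of day $t$ given $(\lambda_t+\varphi_t)\mathbf 1+\eta_t=y$. Define

$$L_p(c,s,u,v)=\mathrm E\Big[(1+|\lambda_{t_0}|)^p\prod_{t=1}^Tf_t\big((\lambda_t+u\xi_t)\mathbf 1+v\zeta_t\big)\Big].$$

Thus $L_0$ is the individual's likelihood.

Let $I_{t,j}$ be $[0,\infty)$, $(-\infty,0]$ or $\{0\}$ according as test $j$ has type $+1$, has type $-1$ or is mixed. Let $\operatorname{dist}_t(y)$ be the distance, in the maximum norm, from $y$ to the cone $\prod_jI_{t,j}$. The function $x\mapsto\mathrm EF(x+\varepsilon)$ is again a distribution function with values in $(0,1)$ and all moments finite. Hence, for any fixed $R,N>0$,

$$\mathbf 1\{\operatorname{dist}_t(y)\le R\}\ \lesssim\ f_t(y)\ \lesssim\ H_{t,N}(y):=(1+\operatorname{dist}_t(y))^{-N}.\tag{A.1}$$

### A.1. A single day

For $u,v\ge1$, $x\ge0$ and $\nu=\pm1$, define

$$G_t(x;u,v)=v^{-m_t}\Big(1\wedge\frac vu\Big)^{d_t}\Big(1\wedge\frac{u\vee x}{v}\Big)^{e_t},$$

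$$U_t(\nu;u,v)=\begin{cases}u,&\text{if no test of day $t$ has type }\nu,\\ u\vee v,&\text{if some but not all do},\\ \infty,&\text{if all do.}\end{cases}$$

**Lemma 5.** *Let $U=U_t(\nu;u,v)$ and $Y(x')=(x'+u\xi_t)\mathbf 1+v\zeta_t$. The following hold uniformly in $u,v\ge1$ and $x\ge0$.*

*(a) For fixed $N>0$ and $N'\ge N+p+S_t+2$,*

$$\mathrm E\big[(1+|\xi_t|)^pH_{t,N'}(Y(\nu x))\big]\lesssim G_t(x;u,v)\,(1+x/U)^{-N}.$$

*(b) For fixed $K\ge1$, if $x\le KU$ and $|x'-\nu x|\le Ku$, then $\mathrm Ef_t(Y(x'))\gtrsim G_t(x;u,v)$.*

*Proof.* Drop the subscript $t$. Only (A.1) will be used, so by reflection we may take $\nu=1$. Write $\bar y$ for the average of the coordinates of $y$. The density of $Y(x)$ is a constant multiple of

$$u^{-1}v^{1-S}\exp\Big\{-\frac{(\bar y-x)^2}{2u^2}-\frac{\sum_j(y_j-\bar y)^2}{2v^2}\Big\}.\tag{A.2}$$

For $R\ge1$, let

$$\mathcal Y_R=\{y:\ \operatorname{dist}(y)\le R,\ |\bar y-x|\le Ru,\ \max_j|y_j-\bar y|\le Rv\},$$

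and put $Q=uv^{S-1}G(x;u,v)$. We claim that

1. $\mathcal Y_R$ is empty if $x>3RU$;
2. $\operatorname{vol}\mathcal Y_R\lesssim R^{S+1}Q$, uniformly in $R$;
3. if $x\le KU$, then $\operatorname{vol}\mathcal Y_{R_0}\gtrsim Q$ for some $R_0$ depending only on $K$ and $S$.

For claim 1, take $y\in\mathcal Y_R$. If no test has type $+1$, then $\bar y\le R$, so $x\le2Ru$. If some test does not have type $+1$, then $\bar y\le R+Rv$, so $x\le3R(u\vee v)$.

We prove claims 2 and 3 in five cases. We use the fact that $\bar y$, together with one of $y_j$ and $y_j-\bar y$ for each of $S-1$ indices $j$, forms a linear coordinate system with constant Jacobian. For claim 3 we assume $x\le KU$ and exhibit a subset of $\mathcal Y_{R_0}$ with volume $\gtrsim Q$. Put $x_*=v\wedge(u\vee x)$.

*Case 1: $u\ge v$ and the day is not mixed.* Here $Q=uv^{S-1}$, and claim 2 is immediate. For claim 3, take $|y_j-\bar y|\le v$ for all $j$. If all tests have type $+1$, take $\bar y\in[x+u,x+2u]$. If all have type $-1$, then $x\le Ku$, and we take $\bar y\in[-2u,-u]$.

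*Case 2: $u\ge v$ and the day is mixed.* Here $Q=v^{S-m}$ and $U=u$. On $\mathcal Y_R$ we have $\min_jy_j\le R$ and $\max_jy_j\ge-R$, so all $|y_j|\le3Rv$. Also $|y_j|\le R$ for the mixed tests. This gives claim 2. For claim 3, take $|y_j|\le1$ for the mixed tests and $y_j\in I_j\cap[-v,v]$ for the others.

*Case 3: $u<v$ and $m=S$.* Here $Q=u/x_*\le1$ and $U=u$. If $\mathcal Y_R$ is nonempty, claim 1 gives $Q\ge1/(3R)$, while $\operatorname{vol}\mathcal Y_R\le(2R)^S$. For claim 3, take $[-1,1]^S$.

*Case 4: $u<v$ and both types occur.* Here $Q=uv^{S-m-1}$ and $U=v$. For claim 2, use as coordinates $\bar y$, the $m$ mixed $y_j$, and $S-m-1$ of the other deviations $y_j-\bar y$. For claim 3, let tests 1 and 2 have types $+1$ and $-1$. Take $\bar y\in[x,x+u]$ and $y_2\in[-(S+1)v,-Sv]$, and take $y_3,\dots,y_S$ as in Case 2. Then $y_1=S\bar y-\sum_{j\ge2}y_j$ satisfies $0\le y_1\lesssim v$, as required.

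*Case 5: $u<v$ and exactly one type $\nu'$ occurs.* Here $Q=ux_*^{S-m-1}$. If $x\ge v$, claim 2 follows as in Case 4. If $x<v$, then on $\mathcal Y_R$ we have $|\bar y|\le2Rx_*$ and $\nu'y_j\ge-R$ for all $j$. Thus all $|y_j|\le3SRx_*$, and claim 2 follows by using $\bar y$, the mixed $y_j$ and $S-m-1$ other $y_j$ as coordinates.

For claim 3, take $\nu'\bar y\in[u\vee x,(u\vee x)+u]$. This gives $|\bar y-x|\lesssim u$, because $x\le Ku$ when $\nu'=-1$. If $m=0$, take $|y_j-\bar y|\le x_*$ for all $j$. If $m>0$, then $x\le Kv$. Let test 1 have type $\nu'$, and take $\nu'y_j\in[0,1]$ for the mixed tests and $\nu'y_j\in[0,x_*]$ for the remaining $j\ne1$. Then $0\le\nu'y_1\lesssim v$. The claims are proved.

For (a), partition $\mathbb R^S$ into $\mathcal Y_1$ and the sets $\mathcal Y_R\setminus\mathcal Y_{R-1}$, $R=2,3,\dots$. On the $R$th set, the integrand times the exponential in (A.2) is $\lesssim R^{p-N'}$. By claims 1 and 2, the expectation is

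$$\lesssim G(x;u,v)\sum_{R\ge1\vee(x/3U)}R^{p+S+1-N'}\lesssim G(x;u,v)(1+x/U)^{-N}.$$

For (b), the density of $Y(x')$ is $\gtrsim u^{-1}v^{1-S}$ on $\mathcal Y_{R_0}$. Now apply claim 3 and (A.1). ∎

### A.2. The ability trajectory

Fix $c_0\ge2$ so large that $c_0\rho\Delta_t^+\ge2$ for all $t$ and all prior densities obey their power bounds on $[c_0,\infty)$. Put

$$q=1\vee(s/\hat c),\qquad P_t=\begin{cases}g_1\cdots g_t,&c\ge c_0,\\(-1)^t,&c<c_0.\end{cases}$$

Then $(-1)^tP_t\asymp\hat c^{\,t}$. Let $\lambda=(\lambda_1,\dots,\lambda_T)^\top$ and $P=(P_1,\dots,P_T)^\top$. The next lemma compares the autoregression with a model that has a single common factor.

**Lemma 6.** *We have $\operatorname{Cov}(\lambda)\gtrsim(s/\hat c)^2\mathbf I$. Let $Z\sim\mathcal N(0,1)$ and $\tilde\xi\sim\mathcal N_T(0,\mathbf I)$ be independent of each other and of $\lambda$. There is a constant $K\ge1$ such that the density of $\lambda+\tilde\xi$ is everywhere $\lesssim$ the density of $Kq(ZP+\tilde\xi)$.*

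*Proof.* Given $\lambda_0$, the precision matrix of $\lambda$ is $s^{-2}\mathbf B^\top\operatorname{diag}(\Delta_t^{-1})\mathbf B$, where $\mathbf B$ is bidiagonal with entries $1$ and $-g_t$. Since $\|\mathbf B\|\lesssim\hat c$, the first assertion follows.

Let $\Gamma=q^2(\mathbf I+PP^\top)$. We show that, for every $\mathbf a\in\mathbb R^T$,

$$\mathbf a^\top\Gamma\mathbf a\lesssim\operatorname{Var}\{\mathbf a^\top(\lambda+\tilde\xi)\}\le\mathrm E\big[\{\mathbf a^\top(\lambda+\tilde\xi)\}^2\big]\lesssim\mathbf a^\top\Gamma\mathbf a.\tag{A.3}$$

By the first assertion, the variance is $\gtrsim q^2|\mathbf a|^2$. If $c<c_0$, then $\Gamma\asymp q^2\mathbf I$ and $\mathrm E|\lambda|^2\lesssim q^2$, so (A.3) holds.

If $c\ge c_0$, write $w_t=s\sqrt{\Delta_t}\,\chi_t$ and $\chi=(\chi_2,\dots,\chi_T)$. Solving the recursion gives

$$\lambda_t=P_tZ_0+\Xi_t,\qquad Z_0=\lambda_0+\sum_{j=1}^T\frac{w_j}{P_j},\qquad\Xi_t=-\sum_{j>t}\frac{P_t}{P_j}w_j.\tag{A.4}$$

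For $t\ge1$, $\Xi_t$ is a linear form in $\chi$ with coefficients $O(s/c)$. Given $\chi$, the variable $Z_0$ is normal with variance $V+s^2\Delta_1/g_1^2\asymp q^2$ and mean $O(q(1+|\chi|))$. These facts give the upper bound in (A.3). Conditioning on $\chi$ shows that the variance is also $\gtrsim q^2(\mathbf a^\top P)^2$, which completes the lower bound.

Let $\mathbf m$ and $\Sigma$ be the mean and covariance of $\lambda+\tilde\xi$. By (A.3), $\Sigma\asymp\Gamma$ and $\mathbf m^\top\Gamma^{-1}\mathbf m\lesssim1$. Therefore $\det\Sigma\asymp\det\Gamma$ and, for a large constant $K$,

$$(y-\mathbf m)^\top\Sigma^{-1}(y-\mathbf m)\ge K^{-2}y^\top\Gamma^{-1}y-K.$$

Since $Kq(ZP+\tilde\xi)\sim\mathcal N(0,K^2\Gamma)$, the lemma follows. ∎

### A.3. The likelihood of an individual

For free arguments $c,q,v\ge1$ and $r\ge q$, and for $z>0$, define

$$\Lambda(z)=\frac zq\,(q\vee zc^{t_0})^p\prod_{t=1}^TG_t(zc^t;r,v),$$

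$$z_\nu=q\wedge\min_t\,c^{-t}U_t\big(\nu(-1)^t;r,v\big)=\min\{q,\ rc^{-k_\nu},\ (r\vee v)c^{-\ell_\nu}\},$$

$$\Lambda^*(c,q,r,v)=\max_{\nu=\pm1}\Lambda(z_\nu).$$

The functions $G_t$, $U_t$ and $\Lambda^*$ change by at most a bounded factor when their positive arguments do.

If $e_t=-1$, then $t\le k_\nu$, so $G_t(zc^t;r,v)$ is constant for $z\le z_\nu$. All other $G_t$ are nondecreasing in their first argument. Hence $\Lambda(z)/z$ is nondecreasing on $(0,z_\nu]$, and

$$\frac{\Lambda(z)}z\le\Big(1\vee\frac z{z_\nu}\Big)^{p+\sum_tS_t}\,\frac{\Lambda(z_\nu)}{z_\nu}\qquad(z>0).\tag{A.5}$$

At $c=1$ we have $z_\nu=q$, and so

$$\Lambda^*(1,q,r,v)=\begin{cases}q^p\,r^{-D}v^{D-M},&v\le r,\\ q^p\,r^{W-M}v^{-W},&v\ge r.\end{cases}\tag{A.6}$$

**Lemma 7.** *Let $q=1\vee(s/\hat c)$.*

*(a) For all positive $c,s,u,v$, we have $L_p(c,s,u,v)\lesssim\Lambda^*(\hat c,q,q\vee u,\hat v)$.*

*(b) If $c\ge c_0$, $u\ge q$ and $v\ge1$, then $L_p(c,s,u,v)\gtrsim\Lambda^*(c,q,u,v)$.*

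*(c) If $p=0$, $c\in[c_0,2c_0]$, $u\le s$, $v\ge1$ and $s$ exceeds a suitable constant, then $L_0(c,s,u,v)\gtrsim\Lambda^*(1,s,s,v)$.*

*Proof.* (a) Fix $N>p+\sum_tS_t+1$, and bound each $f_t$ by $H_{t,N'}$, with $N'$ large enough for Lemma 5(a). The functions $H_{t,N'}$ and $(1+|\cdot|)^p$ change by bounded factors under bounded shifts. Independent normal noises with variances at most 1 are all bounded by 1 with probability $\gtrsim1$. At the cost of a constant factor, we may therefore replace $\lambda$ by $\lambda+\tilde\xi$. We may likewise replace $v$ by $\hat v$, by adding an independent copy of $\zeta_t$ multiplied by $(\hat v^2-v^2)^{1/2}$. By Lemma 6, we may then replace $\lambda+\tilde\xi$ by $Kq(ZP+\tilde\xi)$.

Put $r=q\vee u$ and $z=q|Z|$. Write $Kq\tilde\xi_t+u\xi_t=r'\xi'_t$, where $r'=(K^2q^2+u^2)^{1/2}\asymp r$ and $\xi_t'$ is standard normal. Given $\xi'_t$, the variable $\tilde\xi_t$ is normal with variance at most 1 and mean at most $|\xi'_t|$ in absolute value. So the conditional expectation of the $p$th power weight, given $Z$ and $\xi'$, is

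$$\lesssim(q\vee z\hat c^{\,t_0})^p(1+|\xi'_{t_0}|)^p.$$

Given $Z$, the days are independent. Day $t$ is centered at $KqZP_t$, which has modulus $\asymp z\hat c^{\,t}$ and sign $\nu(-1)^t$, where $\nu$ is the sign of $Z$. Lemma 5(a) now gives, with $\Lambda$ and $z_\nu$ evaluated at $(\hat c,q,r,\hat v)$,

$$\begin{aligned}L_p&\lesssim\sum_\nu\int_0^\infty\frac{\Lambda(z)}z\,e^{-z^2/(2q^2)}\prod_t\Big(1+\frac{z\hat c^{\,t}}{U_t(\nu(-1)^t;r,\hat v)}\Big)^{-N}dz\\&\lesssim\sum_\nu\int_0^\infty\frac{\Lambda(z)}z\Big(1+\frac z{z_\nu}\Big)^{-N}dz.\end{aligned}$$

By (A.5), this is $\lesssim\sum_\nu\Lambda(z_\nu)$.

(b) Fix $\nu$, use (A.4), and restrict the expectation to the event

$$\chi\in[-1,1]^{T-1},\qquad\nu Z_0/z_\nu\in[1/2,1].$$

Since $z_\nu\le q$, the joint density of $(\chi,\nu Z_0/z_\nu)$ is $\gtrsim z_\nu/q$ on this fixed box. On the box we also have $|\Xi_t|\lesssim q\le u$ and $|P_tZ_0|\asymp z_\nu c^t\le U_t(\nu(-1)^t;u,v)$. By Lemma 5(b), the probability of the answers given $\lambda$ is $\gtrsim\prod_tG_t(z_\nu c^t;u,v)$ there.

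It remains to treat the weight when $p>0$. The variable $\lambda_{t_0}$ is a linear form on the box. By homogeneity and compactness, the Lebesgue integral of $|\lambda_{t_0}|^p$ over the box is $\gtrsim$ the $p$th power of its largest absolute coefficient. One coefficient has modulus $\asymp z_\nu c^{t_0}$. If $t_0<T$, the coefficient of $\chi_{t_0+1}$ has modulus $\asymp s/c$. If $t_0=T$, then $z_\nu c^{t_0}\ge q$. In both cases the integral of $(1+|\lambda_{t_0}|)^p$ is $\gtrsim(q\vee z_\nu c^{t_0})^p$. Thus $L_p\gtrsim\Lambda(z_\nu)$.

(c) The likelihood depends on $(c,s,u)$ only through the law of the normal vector $\lambda+u\xi$, whose mean does not involve $(s,u)$. In the stated range its covariance is $\asymp s^2\mathbf I$, by Lemma 6. Replace $(s,u)$ by $(1,\epsilon s)$, where $\epsilon>0$ is a small constant. For large $s$, the new covariance is smaller than the old one and is still $\asymp s^2\mathbf I$. The new density is therefore $\lesssim$ the old one. By (b) and (A.6),

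$$L_0(c,s,u,v)\gtrsim L_0(c,1,\epsilon s,v)\gtrsim\Lambda^*(1,1,s,v)=\Lambda^*(1,s,s,v).\qquad∎$$

### A.4. Maximizing the bound

**Lemma 8.** *Suppose $\beta<D$, $\gamma<W$ and $\beta+\gamma<M$, and put $A_0=\min\{D,M-\gamma\}-\beta$. For $c,q,v\ge1$ and $r\ge q$,*

$$r^\beta v^\gamma\Lambda^*(c,q,r,v)\le q^{p-A_0}c^{-\kappa^{(p)}}.$$

*Moreover, there are $x_0,y_0\ge0$ such that equality holds for all $c\ge1$ when $(q,r,v)=(1,c^{x_0},c^{y_0})$.*

*Proof.* By continuity we may assume $c>1$. Concavity in $h$ gives

$$\psi_p(a,B)=\min_{0\le h\le a}\{h+B(a-h)-p(t_0-h)^+\}.\tag{A.7}$$

Fix $\nu$, abbreviate $k=k_\nu$ and $\ell=\ell_\nu$, and write $z_\nu=qc^{-h}$, so that $h\ge0$.

Suppose first that $v\le r$. Then $\prod_tG_t=r^{-D}v^{D-M}$. Checking the endpoints $v=1$ and $v=r$ shows that $r^\beta v^\gamma\prod_tG_t\le r^{-A_0}$. Write $r=qc^x$. Then $h=(\ell-x)^+$, so $h\le\ell$ and $x\ge\ell-h$. Since $A_0>0$,

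$$r^\beta v^\gamma\Lambda(z_\nu)\le q^{p-A_0}c^{-\{h+A_0x-p(t_0-h)^+\}}\le q^{p-A_0}c^{-\psi_p(\ell,A_0)}.$$

Now $A_0$ equals $D-\beta$ or $M-\beta-\gamma$, and $(\ell,\ell)\in\mathcal I_\nu$. Hence $\psi_p(\ell,A_0)\ge\kappa^{(p)}$.

Suppose next that $v\ge r$, and put $B=M-\beta-\gamma\ge A_0$. Write $r=qc^{a-h}$ and $v=qc^{b-h}$. From $q\le r\le v$ and the definition of $z_\nu$,

$$0\le h\le a\le b,\qquad a\ge k,\qquad b\ge\ell.$$

For any real $h,a,b$ satisfying these constraints, with $r$ and $v$ as just written,

$$G_t(qc^{t-h};r,v)=v^{-m_t}c^{-e_t(b-(a\vee t))^+},\qquad (b-(a\vee t))^+=\int_a^b\mathbf 1\{t\le y\}\,dy.$$

Multiplying over $t$ yields

$$r^\beta v^\gamma\Lambda(qc^{-h})=q^{p-B}c^{-\Phi},\qquad\Phi=h+B(a-h)-p(t_0-h)^++\int_a^b\big(W(y)-\gamma\big)\,dy.\tag{A.8}$$

By (A.7), $\Phi\ge\psi_p(a,B)+\int_a^b(W(y)-\gamma)\,dy$. This lower bound does not increase when $(a,b)$ is replaced by $(a\wedge T,b\wedge T)$, because $\psi_p(\cdot,B)$ is increasing and $W(y)=W>\gamma$ for $y\ge T$.

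The lines $a\in\mathbb Z$ and $b\in\mathbb Z$ cut the region $\{k\le a\le b\le T,\ b\ge\ell\}$ into possibly degenerate polygons with integer vertices. On each polygon the lower bound is concave. Its minimum is therefore attained in $\mathcal I_\nu$, where the integral equals the sum in (3.2). Thus $\Phi\ge\kappa^{(p)}$, and the inequality is proved.

For equality, take $q=1$, a minimizing term in the definition of $\kappa^{(p)}$, and a corresponding minimizer $h$ in (A.7). If the term is $\psi_p(\ell_\nu,D-\beta)$, take $r=c^{\ell_\nu-h}$ and $v=1$. Then $z_\nu=c^{-h}$ and $r^\beta\Lambda(z_\nu)=c^{-\kappa^{(p)}}$. If the term comes from $(a,b)\in\mathcal I_\nu$, take $r=c^{a-h}$ and $v=c^{b-h}$. Then $c^{-h}\le z_\nu$, so the monotonicity of $\Lambda$ on $(0,z_\nu]$ and (A.8) give $r^\beta v^\gamma\Lambda(z_\nu)\ge c^{-\kappa^{(p)}}$. ∎

## Appendix B: Proof of Theorems 1 and 3

For Theorem 1, put $p_i=0$ for all $i$. For Theorem 3, put $p_i=p$ for the selected individual and $p_i=0$ for the others. Define

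$$\mathcal M_i(s)=\iiint L_{i,p_i}(c,s,u,v)\,\pi_i(c)\pi_i(u)\pi_i(v)\,dc\,du\,dv\in(0,\infty],$$

$$J_i=\min\{A_i-p_i,\ \kappa_i^{(p_i)}-\alpha_i\}.$$

In this appendix, (3.3) is read with $\kappa_i^{(p_i)}$, and (3.4) means $\omega<\sum_iJ_i$. Since $(1+|\lambda_{t_0}|)^p\asymp1+|\theta_{t_0}|^p$, Tonelli's theorem reduces both results to two assertions:

- for each fixed $s$, $\prod_i\mathcal M_i(s)<\infty$ if and only if (3.3) holds;
- $\int\prod_i\mathcal M_i(s)\,\pi(s)\,ds<\infty$ if and only if (3.3) and (3.4) hold.

**Sufficiency.** Assume (3.3). All the conditions are strict inequalities between continuous functions of the indices. We can therefore choose $\alpha_i'>\alpha_i$, $\beta_i'>\beta_i$ and $\gamma_i'>\gamma_i$ that preserve (3.3), and that preserve (3.4) if it holds. Primes will denote quantities computed with these indices.

Drop the subscript $i$, and let $q=1\vee(s/\hat c)$ and $r=q\vee u$. Since $r/q\le\hat u\le r$, we have $\hat u^{\beta'}\le q^{(\beta')^+-\beta'}r^{\beta'}$. Lemmas 7(a) and 8 give

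$$\hat c^{\,\alpha'}\hat u^{\beta'}\hat v^{\gamma'}L_p(c,s,u,v)\lesssim q^{-(A'-p)}\,\hat c^{\,-(\kappa'^{(p)}-\alpha')}\le\hat s^{-J'}.$$

For the last inequality, note that $q\hat c=\hat s$ if $\hat c\le s$. Otherwise $q=1$ and $\hat c\ge\hat s$, and we use $\kappa'^{(p)}-\alpha'>0$.

The function $\hat c^{-\alpha'}\hat u^{-\beta'}\hat v^{-\gamma'}$ is integrable against the prior. Hence $\mathcal M_i(s)\lesssim\hat s^{-J_i'}$, which is finite for every $s$. Under (3.4), the product of these bounds is integrable against $\pi(s)$.

**Necessity of (3.3).** For $c_*,u_*,v_*\ge1$, let $\mathcal B(c_*,u_*,v_*)$ be the box on which $c/c_*$, $u/u_*$ and $v/v_*$ all lie in $[c_0,2c_0]$. Its prior mass is $\asymp c_*^\alpha u_*^\beta v_*^\gamma$. Put $q_*=1\vee(s/c_*)$. If $u_*\ge q_*$, Lemma 7(b) shows that the contribution of the box to $\mathcal M(s)$ is

$$\gtrsim c_*^\alpha u_*^\beta v_*^\gamma\,\Lambda^*(c_*,q_*,u_*,v_*).\tag{B.1}$$

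Fix $s>0$, allow constants to depend on $s$ in this step, and let $R$ run through large powers of 4. By (A.6) and (B.1), the boxes

$$\mathcal B(1,R,1),\qquad\mathcal B(1,\hat s,R),\qquad\mathcal B(1,R,R)$$

contribute at least constant multiples of $R^{\beta-D}$, $R^{\gamma-W}$ and $R^{\beta+\gamma-M}$, respectively. Each of the three families consists of disjoint boxes. Thus $\mathcal M(s)=\infty$ unless the first three inequalities of (3.3) hold.

If they do hold, take $x_0,y_0$ from Lemma 8. The disjoint boxes $\mathcal B(R,\hat sR^{x_0},R^{y_0})$ contribute $\gtrsim R^{\alpha-\kappa^{(p)}}$, so $\mathcal M(s)=\infty$ unless $\alpha<\kappa^{(p)}$. Hence any failure of (3.3) makes $\prod_i\mathcal M_i(s)$ infinite for every $s$.

**Necessity of (3.4).** Assume (3.3) and let $s$ be large. Constants are again independent of $s$. By (B.1) and Lemma 8, the box $\mathcal B(s,s^{x_0},s^{y_0})$ gives

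$$\mathcal M(s)\gtrsim s^{-(\kappa^{(p)}-\alpha)}.$$

If $\beta\ge0$, apply (B.1) and (A.6) to $\mathcal B(1,s,1)$ and $\mathcal B(1,s,s)$. If $\beta<0$, then $p=0$, and we apply Lemma 7(c) and (A.6) to $\mathcal B(1,1,1)$ and $\mathcal B(1,1,s)$. In either case,

$$\mathcal M(s)\gtrsim s^{p+\beta^+-D}\vee s^{p+\beta^++\gamma-M}=s^{-(A-p)}.$$

Therefore $\mathcal M_i(s)\gtrsim s^{-J_i}$ for every $i$ and all large $s$. If (3.4) fails, then for a large $s_0$,

$$\int_0^\infty\prod_i\mathcal M_i(s)\,\pi(s)\,ds\gtrsim\int_{s_0}^\infty s^{\,\omega-1-\sum_iJ_i}\,ds=\infty.$$

Both assertions, and hence both theorems, follow. ∎
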